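# Exact limits and a sharp convergence threshold for asymptotic inertial subgradient extragradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng proposed two algorithms for a pseudomonotone variational inequality constrained by the fixed points of an asymptotically nonexpansive mapping $T$ and a strict pseudocontraction $S$. His theorems give convergence only when the generated sequence has three further properties. We remove all three, provided the relaxation parameter of $S$ stays away from its extreme value. The second algorithm then converges strongly to the intended solution. The first also converges strongly, but to an explicitly described fixed point of $T^2$, which need not be fixed by $T$. The condition $\theta_n/\alpha_n\to0$, which links the constants of $T$ to the viscosity parameters, is replaced by an explicit strict bound on $\limsup\theta_n/\alpha_n$. At this bound the iterates can be unbounded. For arbitrary prescribed powers of $T$, we find arithmetic conditions that are necessary and sufficient for convergence with all admissible data. The cost operator is assumed uniformly continuous on bounded sets and subject to a weakened form of sequential weak continuity.

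**Keywords.** Inertial subgradient extragradient method; Pseudomonotone variational inequality; Asymptotically nonexpansive mapping; Periodic point; Sharp threshold

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Following Goebel and Kirk [11], we call $T:H\to H$ asymptotically nonexpansive if
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in H,\ n\ge1,$$
where $0\le\theta_n\to0$. For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $x\in C$ satisfying
$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Korpelevich's extragradient method [12] for (1.1) projects onto $C$ twice per iteration. Censor, Gibali and Reich [8] replaced one of these projections by a projection onto a half-space. Thong and Hieu [18] combined that scheme with inertia, a line search and a fixed point constraint.

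Ceng [5] considered $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$. There $T$ is asymptotically nonexpansive, $S$ is a $\zeta$-strict pseudocontraction, and $A$ is pseudomonotone, Lipschitz, and sequentially weakly continuous on $C$. His two algorithms are
$$\begin{cases}w_n=T^nx_n+\sigma_n(T^nx_n-T^nx_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),\\ z_n=\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nP_{C_n}(w_n-\tau_nAy_n),\\ x_{n+1}=\beta_nv_n+\gamma_nz_n+\delta_nSz_n,\end{cases}\tag{1.2}$$
with $v_n=x_n$ in the first and $v_n=w_n$ in the second. The notation is explained in Section 3. The target is the point $x^*\in\Omega$ with $\langle(\rho F-f)x^*,y-x^*\rangle\ge0$ for all $y\in\Omega$. His parameter conditions include $\theta_n=o(\alpha_n)$, $\sigma_n=O(\alpha_n)$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$. He obtains $x_n\to x^*$ provided that
$$T^nx_n-T^{n+1}x_n\to0,\qquad x_n-x_{n+1}\to0,\qquad x_n-y_n\to0.\tag{1.3}$$
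Hypotheses of this kind also appear in [6, 7]. They are not innocuous: for $T=-I$, the first one already says that $x_n\to x^*=0$.

We determine what (1.2) does without (1.3). Under the standing assumptions of Section 3 and the strict inequality $\liminf(\gamma_n-(\gamma_n+\delta_n)\zeta)>0$, we prove the following.

1. Both algorithms converge strongly, even if only $\sigma_n^2=o(\alpha_n)$. The second converges to $x^*$. The first solves the same hierarchical problem over a possibly larger set of fixed points of $T^2$. It converges to $x^*$ once the power in the definition of $z_n$ is changed to $n+1$.

2. In these statements $\theta_n=o(\alpha_n)$ can be weakened. For the two algorithms (1.2) it is enough that, respectively,
$$\limsup_{n\to\infty}\frac{2\theta_n}{\alpha_n}<\tau-\delta,\qquad \limsup_{n\to\infty}\frac{(2-\beta_n)\theta_n}{(1-\beta_n)\alpha_n}<\tau-\delta,\tag{1.4}$$
where $\delta$ and $1-\tau$ are the contraction constants of $f$ and $I-\rho F$. With equality in (1.4), the iterates can be unbounded.

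3. For arbitrary powers $T^{a_n}$ and $T^{b_n}$ in (1.2), we characterize the exponents that give convergence for all admissible data, and those for which the limit is always $x^*$.

General exponents were studied by Bruck, Kuczumow and Reich [3] for weak convergence of the averaged iteration. Their sufficient condition is that the exponent increases by exactly one at bounded intervals. Our criterion uses bounded integer relations among consecutive exponents. Such relations are known in ergodic theory as obstructions to rigidity [1, 2].

Section 2 contains the tools, Section 3 the convergence and sharpness theorems, and Section 4 some examples.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. If $v_i\rightharpoonup q$ and $\|v_i-q\|\to\Delta$, then
$$\|v_i-y\|^2\to\Delta^2+\|q-y\|^2\quad\forall y\in H.\tag{2.1}$$

The mapping $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A mapping $S$ with a fixed point is $\zeta$-demicontractive, $\zeta\in[0,1)$, if
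$$2\langle z-Sz,z-p\rangle\ge(1-\zeta)\|z-Sz\|^2\quad\forall z\in H,\ p\in\mathrm{Fix}(S).\tag{2.2}$$
Any $p$ satisfying this inequality for all $z$ is a fixed point, as one sees by taking $z=p$. Hence $\mathrm{Fix}(S)$ is closed and convex.

**Lemma 2.1.**

(i) (See [9].) If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{q\in C:\langle Ax,x-q\rangle\ge0\ \forall x\in C\}$. In particular, this set is closed and convex.

(ii) (See [20].) Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, let $0<\rho<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$. Then $I-\alpha\rho F$ is $(1-\alpha\tau)$-Lipschitz for $\alpha\in(0,1]$.

(iii) (See [15].) A $\zeta$-strict pseudocontraction $S$ with a fixed point is $\zeta$-demicontractive. Moreover, $I-S$ is demiclosed at zero: $z_i\rightharpoonup q$ and $z_i-Sz_i\to0$ imply $Sq=q$.

**Lemma 2.2** (cf. [10]). For $w,g\in H$, the function $t\mapsto\|w-P_C(w-tg)\|/t$ is nonincreasing on $(0,\infty)$.

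*Proof.* Put $e_t=w-P_C(w-tg)$ and let $s<t$. Adding the two projection inequalities gives $\langle e_s/s-e_t/t,e_s-e_t\rangle\le0$. By Cauchy–Schwarz,
$$(\|e_s\|-\|e_t\|)(\|e_s\|/s-\|e_t\|/t)\le0.$$
If the second factor were negative, the first would be negative too, a contradiction. □

The next lemma extends the subsequence technique of [14, 16] from single indices to blocks of indices. Given numbers $h_n\ge0$, call a sequence $n_i\to\infty$ *quiet* if $h_{n_i-j}\to0$ for every fixed $j\ge0$.

**Lemma 2.3.** Let $V_n,h_n\ge0$, $c>0$, $0\le\varepsilon_n\to0$, $0<\lambda_n\to0$ and $\sum\lambda_n=\infty$. Let $t_n\le M$ for some $M\ge0$. Suppose that, for some $L$ and all large $n$,
$$V_{n+1}\le(1-\lambda_n)V_n-ch_n^2+\varepsilon_n\sum_{j=0}^Lh_{n-j}^2+\lambda_nt_n.$$
Then:

(i) $\limsup V_n\le M$;

(ii) if $\limsup t_{n_i}\le0$ along every quiet sequence, then $V_n\to0$.

*Proof.* (i) Put $E_n=\sum_{j=0}^Lh_{n-j}^2$ and $W_n=V_n+\frac c{L+1}\sum_{j=1}^L(L+1-j)h_{n-j}^2$. Then $V_n\le W_n\le V_n+cE_n$ and
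$$W_{n+1}-W_n=V_{n+1}-V_n+ch_n^2-\tfrac c{L+1}E_n.$$
Therefore
$$W_{n+1}\le(1-\lambda_n)W_n+\lambda_nM+\big(c\lambda_n+\varepsilon_n-\tfrac c{L+1}\big)E_n.$$
The last term is eventually nonpositive, so $\limsup W_n\le M$.

(ii) Fix $\varepsilon>0$. There is $K>L$ such that $n>2K$ and $t_n>\varepsilon$ imply $\sum_{j=0}^Kh_{n-j}^2\ge1/K$. Otherwise, choosing a violating index for each $K$ would produce a quiet sequence on which $t_n>\varepsilon$. Thus $t_n\le\varepsilon+MK\sum_{j=0}^Kh_{n-j}^2$ for large $n$. Apply (i) with $K$, $\varepsilon_n+MK\lambda_n$ and $\varepsilon$ in place of $L$, $\varepsilon_n$ and $t_n$. It gives $\limsup V_n\le\varepsilon$. □

From now on $T$ is asymptotically nonexpansive, $T^0=I$, $\theta_0=0$ and $\Lambda=1+\sup_n\theta_n$. The convexity assertion below is classical [11].

**Lemma 2.4.** For $d\ge1$, the set $\mathrm{Fix}(T^d)$ is closed and convex, and every $T^r$ is an affine isometry on it.

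*Proof.* Closedness follows from continuity. On the $T$-invariant set $\mathrm{Fix}(T^d)$ we have $T=T^{kd+1}$ for all $k$, so $T$ is nonexpansive there. Since $T^d=I$ on this set, $T$ is an isometry on it.

Take $x,y\in\mathrm{Fix}(T^d)$ and $t\in[0,1]$, and put $z_r=(1-t)T^rx+tT^ry$. For $m=kd+r$,
$$\begin{aligned}\|T^mz_0-z_r\|^2&=(1-t)\|T^mz_0-T^mx\|^2+t\|T^mz_0-T^my\|^2-t(1-t)\|x-y\|^2\\&\le\big((1+\theta_m)^2-1\big)t(1-t)\|x-y\|^2.\end{aligned}$$
Hence $T^{kd+r}z_0\to z_r$ as $k\to\infty$. The case $r=0$ gives $T^dz_0=z_0$, and then $T^rz_0=z_r$ for all $r$. □

For $v\in H$ and $k\in\mathbb Z$, define $\omega_v(k)=\sup_{j\ge0}\|T^jv-T^{j+|k|}v\|$. The triangle inequality gives
$$\begin{gathered}\|v-T^{|k|}v\|\le\omega_v(k)\le\Lambda\|v-T^{|k|}v\|,\qquad\omega_v(k\pm k')\le\omega_v(k)+\omega_v(k'),\\ \omega_{v'}(k)\le\omega_v(k)+2\Lambda\|v'-T^av\|\quad\forall v'\in H,\ a\ge0.\end{gathered}\tag{2.3}$$

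**Definition 2.1.** A sequence $\{m_n\}$ of positive integers is *primitive* if there is $K$ such that, for all large $n$:

(P1) $1\le\big|\sum_{j=0}^Kc_jm_{n+j}\big|\le K$ for some integers $c_j$ with $|c_j|\le K$, which may depend on $n$;

(P2) $\gcd(m_n,\dots,m_{n+K})=1$.

Both properties persist when $K$ is increased. The sequence is *$d$-primitive* if $d$ divides $m_n$ for all large $n$ and $\{m_n/d\}$ is primitive. There is at most one such $d$.

The following lemma extends the usual demiclosedness principle [13] to varying powers.

**Lemma 2.5.** Let $\{m_n\}$ be $d$-primitive, $n_i\to\infty$ and $v_i\rightharpoonup q$. If $v_i-T^{m_{n_i-j}}v_i\to0$ for every $j\ge1$, then $T^dq=q$.

*Proof.* Replacing $T$ by $T^d$, we may assume $d=1$. By (2.3), $\omega_{v_i}(k_i)\to0$ whenever $k_i$ is a combination of $m_{n_i-1},\dots,m_{n_i-K-1}$ with bounded integer coefficients. Using (P1), pass to a subsequence such that:

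- one fixed $s\in\{1,\dots,K\}$ is such a combination for every $i$;
- the residues of these $K+1$ exponents modulo $s$ do not depend on $i$;
- $\Delta=\lim\|v_i-q\|$ exists.

For fixed $k$ we have $v_i-T^{ks}v_i\to0$. By (2.1),
$$\Delta^2+\|q-T^{ks}q\|^2\le(1+\theta_{ks})^2\Delta^2.$$
Thus $T^{ks}q\to q$, and so $T^sq=q$.

By (P2) and Bézout's identity, there are combinations $k_i\equiv1\pmod s$ with positive coefficients independent of $i$. For fixed $k$, we have $v_i-T^{k_i+ks}v_i\to0$ and $T^{k_i+ks}q=Tq$. Hence
$$\Delta^2+\|q-Tq\|^2\le\Big(1+\sup_{j\ge ks}\theta_j\Big)^2\Delta^2.$$
Letting $k\to\infty$ gives $Tq=q$. □

Call $\lambda\in\mathbb C$ with $|\lambda|=1$ *resonant* for $\{m_n\}$ if, for all $L$ and $\varepsilon>0$, there are arbitrarily large $n$ with $\max_{0\le j\le L}|\lambda^{m_{n+j}}-1|<\varepsilon$.

**Lemma 2.6.** If $\{m_n\}$ is not $d$-primitive for any $d$, there is a resonant $\lambda$ with $\lambda^{m_n}\not\to1$.

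*Proof.* Suppose first that (P1) holds for some $K$ and all large $n$. The nondecreasing sequence $\gcd(m_n,m_{n+1},\dots)$ is bounded by $K$, so it eventually equals some $d$. The sequence $\{m_n/d\}$ satisfies (P1) and is not primitive. It therefore has arbitrarily long and arbitrarily late blocks whose greatest common divisor lies in $\{2,\dots,K\}$. Some value $s$ occurs for arbitrarily long and late blocks, so $\lambda=e^{2\pi i/(sd)}$ is resonant. By the definition of $d$, $\lambda^{m_n}\ne1$ infinitely often. As $\lambda$ is a root of unity, $\lambda^{m_n}\not\to1$.

Now suppose that, for every $K$, (P1) fails for infinitely many $n$. We show that for all $L,N$ and $\varepsilon\in(0,1)$ the open set
$$U=\{t\in\mathbb R:\ \exists n\ge N\text{ with }\cos^2(\pi m_{n+j}t)>1-\varepsilon\text{ for }0\le j\le L\}$$
is dense. Let $J$ be a bounded open interval. Choose $r$ with $(1-\varepsilon)^r<b/2$, where $b=(2r+1)^{-L-1}$. Then choose $K\ge\max\{r,L\}$ with $1/(K|J|)<b/2$, and $n\ge N$ at which (P1) fails for this $K$. The binomial theorem gives
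$$P(t):=\prod_{j=0}^L\cos^{2r}(\pi m_{n+j}t)=\sum_{|c_0|,\dots,|c_L|\le r}p_c\exp\Big(2\pi it\sum_jc_jm_{n+j}\Big),$$
where $p_c\ge0$, $\sum p_c=1$ and $p_0\ge b$. Every nonzero frequency exceeds $K$ in modulus. So the mean of $P$ over $J$ is at least $b-1/(K|J|)>(1-\varepsilon)^r$. At some $t\in J$ every factor of $P$ therefore exceeds $(1-\varepsilon)^r$, which means $t\in U$.

The sequence $\{m_n\}$ is unbounded, since otherwise (P1) would hold. Hence the open sets $\{t:\exists n\ge N,\ \cos(2\pi m_nt)<0\}$ are dense as well. Restrict $\varepsilon$ to rational values. By Baire's theorem some $t$ belongs to all the sets above, and we take $\lambda=e^{2\pi it}$. □

## 3. Main results

The following assumptions are in force throughout this section.

(A1) $T:H\to H$ is asymptotically nonexpansive with constants $\{\theta_n\}$. The mapping $S:H\to H$ is $\zeta$-demicontractive, and $I-S$ is demiclosed at zero.

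(A2) $A:H\to H$ is pseudomonotone and uniformly continuous on bounded sets. If $q_i\in C$, $q_i\rightharpoonup q$ and $Aq_i\to0$, then $q\in\mathrm{VI}(C,A)$. The set $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$ is nonempty.

(A3) $F:H\to H$, $\rho$ and $\tau$ are as in Lemma 2.1(ii), and $f:H\to H$ is $\delta$-Lipschitz with $\delta<\tau$.

(A4) $\sigma_n\in[0,1]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$, with $\beta_n+\gamma_n+\delta_n=1$ and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\liminf\delta_n>0.$$

The implication in (A2) holds if $A$ is sequentially weakly continuous on $C$. By Lemma 2.1(i), it also holds if $A$ is monotone.

For a nonempty closed convex set $Q$, let $x_Q$ be the fixed point of the contraction $P_Q(f+I-\rho F)$. It is the unique point of $Q$ with
$$\langle(\rho F-f)x_Q,y-x_Q\rangle\ge0\quad\forall y\in Q.$$
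We write $x^*=x_\Omega$. Let $\{a_n\}$ and $\{b_n\}$ be sequences of nonnegative integers.

**Algorithm 3.1.** **Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$.

**Iterative Steps:** For $n\ge1$, do the following.

Step 1. Put $w_n=T^{a_n}x_n+\sigma_n(T^{a_n}x_n-T^{a_n}x_{n-1})$ and $y_n(t)=P_C(w_n-tAw_n)$. Let $\tau_n$ be the largest $t\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ with
$$t\|Aw_n-Ay_n(t)\|\le\mu\|w_n-y_n(t)\|,\tag{3.1}$$
and put $y_n=y_n(\tau_n)$.

Step 2. With $C_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, put
$$u_n=P_{C_n}(w_n-\tau_nAy_n),\qquad z_n=\alpha_nf(x_n)+(I-\alpha_n\rho F)T^{b_n}u_n.$$

Step 3. Put $x_{n+1}=\beta_nx_n+\gamma_nz_n+\delta_nSz_n$.

**Algorithm 3.2.** Proceed in the same way, but put $x_{n+1}=\beta_nw_n+\gamma_nz_n+\delta_nSz_n$ in Step 3.

For $a_n=b_n=n$ these are the algorithms of [5]. We treat them together, using the notation below and assuming $m_n\ge1$.

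| | $v_n$ | $m_n$ | $\Theta_n$ |
|---|---|---|---|
| Algorithm 3.1 | $x_n$ | $a_n+b_n$ | $\theta_{a_n}+\theta_{b_n}$ |
| Algorithm 3.2 | $w_n$ | $b_n$ | $\theta_{a_n}/(1-\beta_n)+\theta_{b_n}$ |

Given the exponents, we call the remaining data *admissible* if they satisfy (A1)–(A4) and the following conditions.

(C1) $\liminf(\gamma_n-(\gamma_n+\delta_n)\zeta)>0$.

(C2) $\limsup\Theta_n/\alpha_n<\tau-\delta$.

(C3) Either $\sigma_n\|x_n-x_{n-1}\|=o(\alpha_n)$, or $\sigma_n^2=o(\alpha_n)$. For Algorithm 3.2, the second alternative is allowed only when $a_n=b_n=n$.

The first alternative in (C3) can always be enforced, because $\sigma_n$ may be chosen after $x_n$ is known.

The first lemma follows the arguments of [4, 8, 19].

**Lemma 3.1.** The line search terminates, and for $p\in\mathrm{VI}(C,A)$,
$$\|u_n-p\|^2\le\|w_n-p\|^2-(1-\mu)(\|w_n-y_n\|^2+\|u_n-y_n\|^2).\tag{3.2}$$
If $w_{n_i}\rightharpoonup q$ and $w_{n_i}-y_{n_i}\to0$, then $q\in\mathrm{VI}(C,A)$.

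*Proof.* If $w_n\notin C$, the left side of (3.1) tends to zero with $t$, while the right side is at least $\mu\,\mathrm{dist}(w_n,C)$. Let $w_n\in C$. If $y_n(\gamma)=w_n$, then $\gamma$ is accepted. Otherwise $\|w_n-y_n(t)\|/t$ stays away from zero as $t\to0$ by Lemma 2.2, while $Ay_n(t)\to Aw_n$. So the search terminates in every case.

Since $p\in C\subset C_n$ and $\langle Ay_n,y_n-p\rangle\ge0$,
$$\begin{aligned}\|u_n-p\|^2&\le\|w_n-p\|^2-\|w_n-u_n\|^2+2\tau_n\langle Ay_n,p-u_n\rangle\\&\le\|w_n-p\|^2-\|w_n-y_n\|^2-\|u_n-y_n\|^2+2\langle w_n-\tau_nAy_n-y_n,u_n-y_n\rangle.\end{aligned}$$
By $u_n\in C_n$ and (3.1), the last term is at most $2\mu\|w_n-y_n\|\|u_n-y_n\|$. This proves (3.2).

For the last assertion, put $t_i=\min\{\gamma,\tau_{n_i}/l\}$ and $q_i=y_{n_i}(t_i)$. Lemma 2.2 gives $\|w_{n_i}-q_i\|\le\|w_{n_i}-y_{n_i}\|/l\to0$. Hence $q_i\rightharpoonup q\in C$ and $Aw_{n_i}-Aq_i\to0$. Either $t_i=\gamma$ or $t_i$ violates (3.1), and in both cases $(w_{n_i}-q_i)/t_i\to0$. For $x\in C$, the projection inequality now gives
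$$\langle Aq_i,x-q_i\rangle\ge\langle(w_{n_i}-q_i)/t_i+Aq_i-Aw_{n_i},x-q_i\rangle\to0.$$

If $\liminf\|Aq_i\|=0$, apply (A2) to a subsequence. Otherwise put $\varepsilon_i=\max\{0,-\langle Aq_i,x-q_i\rangle\}$ and $x^i=x+\varepsilon_iAq_i/\|Aq_i\|^2$ for large $i$. Then $x^i\to x$ and $\langle Aq_i,x^i-q_i\rangle\ge0$. Pseudomonotonicity gives $\langle Ax^i,x^i-q_i\rangle\ge0$, so $\langle Ax,x-q\rangle\ge0$. Lemma 2.1(i) finishes the proof. □

Call $p\in\mathrm{Fix}(S)$ a *reference point* if, for all large $n$,
$$T^{a_n}p\in\mathrm{VI}(C,A),\qquad T^{a_n+b_n}p=p,$$
and, in the case of Algorithm 3.2, also $T^{a_n}p=p$. For such a point put
$$g=f(p)-\rho Fp,\qquad s_n=\|x_n-p\|,\qquad e_n=\sigma_n\|x_n-x_{n-1}\|.$$
Let $\nu_n=\delta_n/(1-\beta_n)$ and $\tilde z_n=(1-\nu_n)z_n+\nu_nSz_n$, so that $x_{n+1}=\beta_nv_n+(1-\beta_n)\tilde z_n$. Define $D_n$ and $h_n\ge0$ by
$$\begin{aligned}D_n&=\|w_n-y_n\|^2+\|u_n-y_n\|^2+\|v_n-\tilde z_n\|^2+\|z_n-Sz_n\|^2,\\ h_n^2&=D_n+e_n^2+\alpha_n^2(1+s_n^2).\end{aligned}\tag{3.3}$$
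Quiet sequences will always refer to this $\{h_n\}$.

**Lemma 3.2.** For admissible data and a reference point $p$, there are $c,M>0$ such that, for all large $n$,
$$\|w_n-T^{a_n}x_n\|+\|u_n-w_n\|+\|z_n-T^{b_n}u_n\|+\|x_{n+1}-v_n\|\le Mh_n,\tag{3.4}$$
$$s_{n+1}^2\le(1-c\alpha_n)s_n^2-ch_n^2+M\Big(\frac{e_n^2}{\alpha_n}+\alpha_n^2\Big)+2\alpha_n(1-\beta_n)\langle g,z_n-p\rangle,\tag{3.5}$$
$$\|v_n-z_n\|+\|v_n-T^{b_n}w_n\|\le Mh_n.\tag{3.6}$$
Moreover, whenever $j\ge1$ and $n-j$ is large,
$$\omega_{x_n}(m_{n-j})+\omega_{w_n}(m_{n-j})\le M(h_{n-j}+\dots+h_n).\tag{3.7}$$

*Proof.* Put $k_n=(1+\theta_{a_n})(1+\theta_{b_n})$ and $B_n=(1-\mu)(\|w_n-y_n\|^2+\|u_n-y_n\|^2)$. We have $\|w_n-T^{a_n}p\|\le(1+\theta_{a_n})(s_n+e_n)$. Applying (3.2) at the point $T^{a_n}p$, and then applying $T^{b_n}$, we get
$$\|T^{b_n}u_n-p\|^2\le k_n^2(s_n+e_n)^2-B_n.\tag{3.8}$$
Consequently
$$\|z_n-T^{b_n}u_n\|\le\alpha_n\big(\delta s_n+\|g\|+\rho\kappa\Lambda^2(s_n+e_n)\big).$$
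Also $\|w_n-T^{a_n}x_n\|\le\Lambda e_n$, $\|u_n-w_n\|\le2h_n$ and $\|x_{n+1}-v_n\|\le\|v_n-\tilde z_n\|$. These bounds prove (3.4).

Next, Lemma 2.1(ii) gives
$$\|z_n-p-\alpha_ng\|\le\alpha_n\delta s_n+(1-\alpha_n\tau)\|T^{b_n}u_n-p\|.\tag{3.9}$$
Square this, insert (3.8), and use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. The result is
$$\|z_n-p\|^2\le[\alpha_n\delta+(1-\alpha_n\tau)k_n]^2(s_n+e_n)^2-(1-\alpha_n\tau)^2B_n+2\alpha_n\langle g,z_n-p\rangle.$$
By (2.2),
$$\|\tilde z_n-p\|^2\le\|z_n-p\|^2-\nu_n(1-\zeta-\nu_n)\|z_n-Sz_n\|^2.$$
Here $1-\zeta-\nu_n=(\gamma_n-(\gamma_n+\delta_n)\zeta)/(1-\beta_n)$, so the last coefficient is eventually bounded away from zero by (C1). Finally,
$$s_{n+1}^2=\beta_n\|v_n-p\|^2+(1-\beta_n)\|\tilde z_n-p\|^2-\beta_n(1-\beta_n)\|v_n-\tilde z_n\|^2.$$

Let $\iota=0$ for Algorithm 3.1 and $\iota=1$ for Algorithm 3.2. Then $\|v_n-p\|\le(1+\iota\theta_{a_n})(s_n+e_n)$. By (C2), $\theta_{a_n}$ and $\theta_{b_n}$ are $O(\alpha_n)$. Hence the total coefficient of $(s_n+e_n)^2$ is
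$$\beta_n(1+\iota\theta_{a_n})^2+(1-\beta_n)[\alpha_n\delta+(1-\alpha_n\tau)k_n]^2=1-2(1-\beta_n)[(\tau-\delta)\alpha_n-\Theta_n]+O(\alpha_n^2).$$
By (C2) again, there is $c>0$ such that, for large $n$,
$$s_{n+1}^2\le(1-3c\alpha_n)(s_n+e_n)^2-cD_n+2\alpha_n(1-\beta_n)\langle g,z_n-p\rangle.$$
Now (3.5) follows from (3.3), the inequality $2s_ne_n\le c\alpha_ns_n^2+e_n^2/(c\alpha_n)$, and $\alpha_n^2s_n^2\le\alpha_ns_n^2$.

We have $\|v_n-z_n\|\le\|v_n-\tilde z_n\|+\|z_n-Sz_n\|\le2h_n$. Together with (3.4), this gives (3.6). For both algorithms, (3.4) and (3.6) imply $\omega_{v_n}(m_n)=O(h_n)$. By (2.3), for every $k$,
$$\omega_{x_{n+1}}(k)\le\omega_{v_n}(k)+2\Lambda h_n,\qquad\omega_{w_n}(k)\le\omega_{x_n}(k)+2\Lambda^2h_n.$$
Taking $k=m_{n-j}$ and iterating from index $n-j$ to index $n$ yields (3.7). □

**Lemma 3.3.** In the setting of Lemma 3.2, the sequences $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ are bounded. Suppose in addition that $p=x_Q$, where $Q$ contains every weak limit of $\{z_n\}$ along a quiet sequence. Then $x_n\to p$.

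*Proof.* Put $E_n=\sum_{j=0}^3h_{n-j}^2$. We claim that, for some $\varepsilon_n\to0$ and all large $n$,
$$e_n^2/\alpha_n\le\varepsilon_n(\alpha_n+E_n).\tag{3.10}$$
This is clear under the first alternative of (C3). Under the second, it suffices to show that $\|x_n-x_{n-1}\|^2=O(E_n)$. For Algorithm 3.1 this follows from (3.4). For Algorithm 3.2 with $a_n=b_n=n$, use $n=2(n-1)-(n-2)$ together with (2.3), (3.4) and (3.7):
$$\|x_{n+1}-x_n\|\le Mh_n+2\omega_{x_n}(n-1)+\omega_{x_n}(n-2)=O(h_n+h_{n-1}+h_{n-2}).$$
This proves the claim.

Put $\varepsilon_n'=M(\varepsilon_n+\alpha_n)$ and $t_n=\varepsilon_n'+2(1-\beta_n)\langle g,z_n-p\rangle$. Then (3.5) and (3.10) give
$$s_{n+1}^2\le(1-c\alpha_n)s_n^2-ch_n^2+\varepsilon_n'E_n+\alpha_nt_n.\tag{3.11}$$
By (3.8) and (3.9), $\|z_n-p\|\le\Lambda^2(s_n+e_n)+\|g\|$. So $t_n\le\frac c2s_n^2+h_n^2+M'$ for a constant $M'$. Lemma 2.3(i), with $\lambda_n=c\alpha_n/2$, shows that $\{s_n\}$ is bounded. Hence $\{e_n\}$, $\{w_n\}$, $\{z_n\}$ and $\{t_n\}$ are bounded.

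Under the additional hypothesis, $\langle g,q-p\rangle\le0$ for every weak limit $q$ of $\{z_n\}$ along a quiet sequence. Subsequences of quiet sequences are quiet, so $\limsup t_{n_i}\le0$ along each of them. Lemma 2.3(ii), applied to (3.11) with $\lambda_n=c\alpha_n$, gives $s_n\to0$. □

For the converse statements we identify $\mathbb R^2$ with $\mathbb C$ and use the data
$$\begin{gathered}H=C=\mathbb C,\quad A=0,\quad S=F=I,\quad\rho=1,\quad f\equiv1,\quad Tx=\lambda x\ \ (|\lambda|=1),\\ \theta_n=\sigma_n=0,\quad\beta_n=\tfrac12,\quad\gamma_n=\delta_n=\tfrac14,\quad x_0=x_1=0.\end{gathered}\tag{3.12}$$
These data are admissible for every $\{\alpha_n\}$ as in (A4), and $\Omega=\{0\}$ if $\lambda\ne1$. Put $\chi_n=1$ for Algorithm 3.1 and $\chi_n=\lambda^{a_n}$ for Algorithm 3.2. The next proof uses irregular weights $\alpha_n$, a known obstruction to Halpern's iteration; see [17].

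**Lemma 3.4.** Let $\lambda$ be resonant for $\{m_n\}$. Then $\{\alpha_n\}$ can be chosen as in (A4) so that $x_n\not\to0$ for the data (3.12). If also $(\lambda^{m_n},\chi_n)\not\to(1,1)$, then $\{x_n\}$ does not converge.

*Proof.* The iteration reads
$$x_{n+1}=\tfrac12\chi_n\big(1+(1-\alpha_n)\lambda^{m_n}\big)x_n+\tfrac12\alpha_n.$$
With $\psi_n=\chi_1\cdots\chi_n$, it follows that
$$\Big|\frac{x_{n+1}}{\psi_n}-\frac{x_n}{\psi_{n-1}}-\frac{\alpha_n}{2\psi_n}\Big|\le(|\lambda^{m_n}-1|+\alpha_n)|x_n|.\tag{3.13}$$
For $k\ge2$, choose disjoint blocks $I_k$ of $k$ consecutive integers with $\sum_{n\in I_k}|\lambda^{m_n}-1|\le1$. Some quarter of the unit circle contains $\psi_n$ for at least $k/4$ indices $n\in I_k$. Put $\alpha_n=1/k$ at these indices, and $\alpha_n=2^{-n}$ at all indices not selected for any $k$. Then $\alpha_n\to0$, $\sum\alpha_n=\infty$, and
$$\liminf_{k\to\infty}\Big|\sum_{n\in I_k}\alpha_n/\psi_n\Big|\ge\frac1{4\sqrt2}.$$
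If $x_n\to0$, summing (3.13) over $I_k$ shows that these sums tend to zero, a contradiction.

If $x_n\to x\ne0$, then $\chi_n(1+\lambda^{m_n})/2\to1$. Taking moduli gives $\lambda^{m_n}\to1$, and then $\chi_n\to1$. □

For $d\ge1$, let $R_d\subset\{0,\dots,d-1\}$ be the set of residues that $a_n$ takes infinitely often modulo $d$. Define
$$\Omega_d=\{x\in\mathrm{Fix}(T^d)\cap\mathrm{Fix}(S):\ T^rx\in\mathrm{VI}(C,A)\ \ \forall r\in R_d\}.$$
This set contains $\Omega=\Omega_1$. It is closed and convex by Lemmas 2.1 and 2.4.

**Theorem 3.1.** Fix the exponents in Algorithm 3.1.

(a) Suppose that $\{a_n+b_n\}$ is $d$-primitive and that, for each $r\in R_d$, the set $\{n:a_n\equiv r\pmod d\}$ has bounded gaps. Then $x_n\to x_{\Omega_d}$ for all admissible data.

(b) If no such $d$ exists, there are admissible data in $\mathbb R^2$, with $T$ a rotation, for which $\{x_n\}$ does not converge.

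(c) We have $x_n\to x^*$ for all admissible data if and only if $\{a_n+b_n\}$ is primitive.

*Proof.* In (a), $p=x_{\Omega_d}$ is a reference point. Let $\{n_i\}$ be quiet and $z_{n_i}\rightharpoonup q$. By Lemma 3.3, it suffices to prove that $q\in\Omega_d$.

**Step 1.** We show that $q\in\mathrm{Fix}(S)\cap\mathrm{Fix}(T^d)$. Since $\|z_{n_i}-Sz_{n_i}\|\le h_{n_i}\to0$, we have $Sq=q$. By (3.6), $v_{n_i}\rightharpoonup q$. Then (3.7) and Lemma 2.5 give $T^dq=q$.

**Step 2.** We show that $T^rq\in\mathrm{VI}(C,A)$ for $r\in R_d$. Since the gaps are bounded, we can pass to a subsequence and find a fixed $j\ge0$ such that $k_i=n_i-j$ satisfies $a_{k_i}\equiv r\pmod d$. The sequence $\{k_i\}$ is quiet, and $x_{k_i}\rightharpoonup q$ by (3.4). After a further extraction, $w_{k_i}\rightharpoonup q'$ and the limits
$$\Delta=\lim\|x_{k_i}-q\|,\qquad\Delta'=\lim\|w_{k_i}-q'\|$$
exist. Lemma 3.1 gives $q'\in\mathrm{VI}(C,A)$. Estimate (3.7) and Lemma 2.5 give $T^dq'=q'$.

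For large $i$ we therefore have $T^{a_{k_i}}q=T^rq$ and $T^{b_{k_i}}q'=T^{d-r}q'$. By (3.4) and (3.6),
$$w_{k_i}-T^{a_{k_i}}x_{k_i}\to0,\qquad x_{k_i}-T^{b_{k_i}}w_{k_i}\to0.$$
Since $\theta_{a_n},\theta_{b_n}\to0$ by (C2), two applications of (2.1) yield
$$\Delta'^2+\|q'-T^rq\|^2\le\Delta^2,\qquad\Delta^2+\|q-T^{d-r}q'\|^2\le\Delta'^2.$$
Adding them gives $T^rq=q'$. This proves (a).

**Step 3.** We prove (b). If $\{m_n\}$ is not $d$-primitive for any $d$, apply Lemmas 2.6 and 3.4.

Otherwise $\{m_n\}$ is $d$-primitive and some $r\in R_d$ recurs with unbounded gaps. Use (3.12) with $\lambda=e^{2\pi i/d}$, but take for $C$ the convex hull of $0$ and the points $\lambda^s$ with $s\not\equiv r\pmod d$. The data remain admissible, and $\lambda^r\notin C$. Since $A=0$, we have $u_n=P_Cw_n$. Thus $|x_n|\le1$, and for large $n$,
$$x_{n+1}=\tfrac12x_n+\tfrac12\alpha_n+\tfrac12(1-\alpha_n)\lambda^{-a_n}P_C(\lambda^{a_n}x_n).$$

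For $k\ge2$, choose disjoint blocks of $k^2$ consecutive indices on which $a_n\not\equiv r$. Put $\alpha_n=1/k$ on the $k$th block and $\alpha_n=2^{-n}$ elsewhere. For large $k$, on the $k$th block,
$$|x_{n+1}-1|\le\big(1-\tfrac1{2k}\big)|x_n-1|.$$
So $1$ is a cluster point of $\{x_n\}$. If $x_n\to1$, passing to the limit along the indices with $a_n\equiv r$ gives $P_C\lambda^r=\lambda^r$, which is false. Hence $\{x_n\}$ does not converge.

**Step 4.** We prove (c). Sufficiency is (a) with $d=1$. Conversely, convergence for all admissible data forces $d$-primitivity for some $d$, by (b). If $d\ge2$, then $e^{2\pi i/d}\ne1$ is resonant, and Lemma 3.4 gives data with $x_n\not\to x^*=0$. □

**Theorem 3.2.** Fix the exponents in Algorithm 3.2.

(a) Suppose that $\{b_n\}$ is $d$-primitive and that $d$ divides $a_n$ for all large $n$. Then $x_n\to x_{\Omega_d}$ for all admissible data, where now $\Omega_d=\mathrm{Fix}(T^d)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$.

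(b) If no such $d$ exists, there are admissible data in $\mathbb R^2$, with $T$ a rotation, for which $\{x_n\}$ does not converge.

(c) We have $x_n\to x^*$ for all admissible data if and only if $\{b_n\}$ is primitive.

*Proof.* (a) Again $x_{\Omega_d}$ is a reference point. Let $z_{n_i}\rightharpoonup q$ along a quiet sequence. Step 1 above gives $Sq=T^dq=q$ and $w_{n_i}=v_{n_i}\rightharpoonup q$. Lemma 3.1 gives $q\in\mathrm{VI}(C,A)$, so Lemma 3.3 applies.

(b) If $\{b_n\}$ is not $d$-primitive for any $d$, use Lemmas 2.6 and 3.4. If it is $d$-primitive and $d\nmid a_n$ infinitely often, then $\lambda=e^{2\pi i/d}$ is resonant and $\chi_n\not\to1$. Lemma 3.4 applies again.

(c) Argue as in Step 4 above. □

For the algorithms of [5] we obtain the following.

**Corollary 3.1.** Let $a_n=b_n=n$. Assume (A1)–(A4), (C1), $\sigma_n^2=o(\alpha_n)$, and the inequality in (1.4) that belongs to the algorithm considered.

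(i) Algorithm 3.2 converges strongly to $x^*$.

(ii) Algorithm 3.1 converges strongly to $\hat x=x_{\Omega_2}$, where
$$\Omega_2=\{x:\ T^2x=Sx=x,\ \ x\in\mathrm{VI}(C,A),\ \ Tx\in\mathrm{VI}(C,A)\}.$$
Moreover, $\hat x=x^*$ if and only if $T^nx_n-T^{n+1}x_n\to0$.

If instead $a_n=n$ and $b_n=n+1$, then Algorithm 3.1 converges strongly to $x^*$ for all admissible data.

*Proof.* The sequences $\{n\}$ and $\{2n+1\}$ are primitive. The sequence $\{2n\}$ is $2$-primitive, and $R_2=\{0,1\}$. This gives the convergence statements. In (ii), $\|T^nx_n-T^{n+1}x_n\|\to\|\hat x-T\hat x\|$. Since $\Omega=\Omega_2\cap\mathrm{Fix}(T)$, we have $T\hat x=\hat x$ exactly when $\hat x=x^*$. □

We now show that the constant in (C2) is optimal for both algorithms, whatever the values of $\delta$, $\tau$ and a constant $\beta_n$.

**Theorem 3.3.** Let $a_n=b_n=n$, $0\le\delta<\tau\le1$ and $\beta_n=\beta\in(0,1)$. For either algorithm there are data in $\ell^2$, with $T$ and $S$ linear, that satisfy (A1)–(A4), (C1), (C3) and
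$$\Theta_n/\alpha_n=\tau-\delta\quad\text{for all large }n,$$
and for which $\{x_n\}$ is unbounded.

*Proof.* **Step 1.** We construct $T$. For $j\ge4$ put
$$G_j=\begin{pmatrix}j^{-3}&-j^{-2}\\ j^{-2}&-2j^{-3}\end{pmatrix},\qquad N_j=(j!)^3.$$
The symmetric part of $G_j$ is at most $j^{-3}I$. Also, the quadratic form $V(\xi,\upsilon)=\xi^2+\upsilon^2-\frac3j\xi\upsilon$ satisfies $\dot V=-j^{-3}V$ along the flow of $G_j$. Hence, for $t\ge0$,
$$\|e^{tG_j}\|\le e^{t/j^3},\qquad\|e^{tG_j}\|^2\le\frac{2j+3}{2j-3}\,e^{-t/j^3}.\tag{3.14}$$
In particular, $\|e^{tG_j}\|\le1$ for $t\ge j^3$.

Let $H$ be the Hilbert sum of planes indexed by $j\ge4$, and let $T=\bigoplus_je^{G_j/N_j}$. The second bound in (3.14) shows that $T$ is bounded and $\limsup\|T^n\|\le1$.

Let $N_j\le n\le2N_j$. For $i<j$ we have $n/N_i\ge i^3$, so the $i$th block of $T^n$ has norm at most one. For $i\ge j$, its norm is at most $\exp(n/(j^3N_j))$ by the first bound. We may therefore take
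$$\theta_n=\exp\big(n/(j^3N_j)\big)-1\quad\text{for }N_j\le n\le2N_j,$$
and $\theta_n=\max\{\|T^n\|-1,1/n\}$ for all other $n$. Then $0<\theta_n\to0$ and $\sum\theta_n=\infty$.

**Step 2.** We choose the other data. Let $C$ be the closed span of the first basis vectors of the planes. For $u\in H$ put
$$A=0,\quad S=2P_C-I,\quad F=I,\quad\rho=\tau,\quad f(x)=\delta x+u,\quad x_0=x_1=0,$$
$$\sigma_n=0,\qquad\gamma_n=\delta_n=\frac{1-\beta}2,\qquad\alpha_n=\min\Big\{\frac12,\frac{\Theta_n}{\tau-\delta}\Big\}.$$
All the stated hypotheses hold, with $\zeta=0$. The iteration becomes
$$x_{n+1}=\beta v_n+(1-\beta)P_C\big[\alpha_n(\delta x_n+u)+(1-\tau\alpha_n)T^nP_CT^nx_n\big].\tag{3.15}$$
Each $x_n$ is a bounded linear function of $u$. Suppose that $\{x_n\}$ is bounded for every $u$. By the uniform boundedness principle, there is $K$ with $\|x_n\|\le K\|u\|$ for all $n$ and $u$.

**Step 3.** We derive a contradiction. Let $j$ be large and let $u$ be the first basis vector of the $j$th plane. Then $x_n=(\xi_n,\upsilon_n)$ stays in that plane, and $\|x_n\|\le K$. The constants in the $O$-terms below do not depend on $j$ or $n$. For $N_j\le n\le2N_j$, the restriction of $T^n$ to this plane is
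$$I+\frac n{N_j}G_j+O(j^{-4})=\begin{pmatrix}1+\theta_n+O(j^{-4})&O(j^{-2})\\O(j^{-2})&1+O(j^{-3})\end{pmatrix}.$$
In the same range, $\theta_n=O(j^{-3})$ and $j^{-3}\le\alpha_n=O(j^{-3})$.

For both algorithms, (3.15) gives $|\upsilon_{n+1}|\le\beta|\upsilon_n|+O(j^{-2})$. Hence $\upsilon_n=O(j^{-2})$ for $\frac32N_j\le n\le2N_j$. For these $n$, the first coordinates of $T^nx_n$ and $T^nP_CT^nx_n$ are
$$(1+\theta_n)\xi_n+O(j^{-4})\quad\text{and}\quad(1+2\theta_n)\xi_n+O(j^{-4}).$$
Substituting in (3.15), we obtain
$$\xi_{n+1}-\xi_n=(1-\beta)\alpha_n+(1-\beta)\big[\Theta_n-(\tau-\delta)\alpha_n\big]\xi_n+O(j^{-4}).$$
The bracket vanishes. So for large $j$, each of these increments is at least $(1-\beta)j^{-3}/2$. Summing over $N_j/2$ steps gives $2K\ge(1-\beta)N_j/(4j^3)$, which fails as $j\to\infty$. Therefore $\{x_n\}$ is unbounded for some $u$. □

Condition (C1) is slightly stronger than the corresponding inequality in [5]. Under that weaker inequality, two of the three hypotheses (1.3) can still be dropped.

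**Theorem 3.4.** Let $a_n=b_n=n$. Assume (A1)–(A4), (C2), $\sigma_n=O(\alpha_n)$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$ for all $n$. Then, for either algorithm, $x_n\to x^*$ if and only if $x_n-y_n\to0$.

*Proof.* If $x_n\to x^*$, then $w_n\to x^*$. Since $x^*=P_C(x^*-\tau_nAx^*)$,
$$\|y_n-x^*\|\le\|w_n-x^*\|+\gamma\|Aw_n-Ax^*\|\to0.$$

Conversely, let $x_n-y_n\to0$. Take $p=x^*$ and delete the term $\|z_n-Sz_n\|^2$ from (3.3). The proofs of (3.4) and (3.5) remain valid, because $1-\zeta-\nu_n\ge0$. We have $\|x_{n+1}-x_n\|\le2h_n+\|x_n-y_n\|$, so
$$e_n^2/\alpha_n=O\big(\alpha_nh_{n-1}^2+\alpha_n\|x_{n-1}-y_{n-1}\|^2\big).$$
This gives (3.10), and the rest of the proof of Lemma 3.3 is unchanged.

Let $z_{n_i}\rightharpoonup q$ along a quiet sequence. Fix $j\ge0$ and write $k=n_i-j$. The points
$$x_k,\quad y_k,\quad w_k,\quad u_k,\quad T^kx_k,\quad\tilde z_k,\quad x_{k+1}$$
are within $o(1)$ of one another as $i\to\infty$. So is $T^ku_k$, since $T^k$ is $\Lambda$-Lipschitz, and so is $z_k$ by (3.4). Hence $z_k-Sz_k=(z_k-\tilde z_k)/\nu_k\to0$, and $Sq=q$.

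It also follows that $x_{n_i}\rightharpoonup q$, $w_{n_i}\rightharpoonup q$, and $x_{n_i}-T^{n_i-j}x_{n_i}\to0$ for each $j$. Lemma 2.5, applied to the primitive sequence $\{n\}$, and Lemma 3.1 give $q\in\Omega$. Thus $x_n\to x^*$. □

**Remark 3.1.** These results compare with earlier work as follows.

(i) Theorem 3.4 contains [5, Theorems 3.1 and 3.2]. Under (C1), Corollary 3.1 needs none of the hypotheses (1.3). It also explains the first of them: for Algorithm 3.1, it says exactly that the limit is a fixed point of $T$ rather than a point of period two.

(ii) The condition $\theta_n=o(\alpha_n)$ of [5] is replaced by the optimal bounds (1.4). Under (C1), $\sigma_n=O(\alpha_n)$ is replaced by $\sigma_n=o(\sqrt{\alpha_n})$. Passing from Lipschitz to uniformly continuous $A$ uses known ideas [4].

(iii) Exponents that increase by one at bounded intervals, as in [3], are primitive. Theorems 3.1 and 3.2 give the exact condition for the present algorithms, and they also describe the cases with a periodic limit.

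(iv) Necessity and optimality refer to the whole class of sequences $\{\alpha_n\}$ allowed by (A4), which is the class used in [5]. The counterexamples use specially chosen $\alpha_n$. We do not claim necessity for a particular sequence such as $\alpha_n=1/(n+1)$.

## 4. Applications

**Example 4.1 (a limit outside $\Omega$).** Let $H=C=\mathbb R$, $A=0$, $S=F=I$, $T=-I$, $f\equiv1$ and $\rho=1$. Take $\sigma_n=\alpha_n=1/(n+1)$, $\beta_n=\frac12$ and $\gamma_n=\delta_n=\frac14$. For $a_n=b_n=n$ we have $\Omega=\{0\}$ and $\Omega_2=\mathbb R$. By Corollary 3.1, Algorithm 3.1 converges to $1\notin\Omega$ from every starting point. Algorithm 3.2 converges to $0$, and so does Algorithm 3.1 with $b_n=n+1$.

**Example 4.2 (the role of (C1)).** Modify Example 4.1 by taking $S=-3I$, $\sigma_n=0$, $a_n=0$ and $b_n=1$. Then $S$ is a $\frac12$-strict pseudocontraction, $(\gamma_n+\delta_n)\zeta=\gamma_n$, and $\{m_n\}$ is primitive. Both algorithms reduce to
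$$x_{n+1}=(1-\alpha_n/2)x_n-\alpha_n/2,$$
so $x_n\to-1\notin\Omega$. Thus (C1) cannot be replaced by the non-strict inequality in Theorems 3.1 and 3.2.

**Example 4.3 (testing exponents).** Let $P$ be an integer polynomial of degree $k$ that is positive on $\mathbb N$. Its $k$th difference is a nonzero constant. Any $k+1$ consecutive values have the same greatest common divisor $d$ as all the values. Hence $\{P(n)\}$ is $d$-primitive. The sequence $m_n=2^n-1$ is primitive, since $m_{n+1}-2m_n=1$.

The Fibonacci numbers are not $d$-primitive for any $d$, although consecutive ones are coprime. Indeed, let $\varphi$ be the golden ratio and $\lambda=e^{2\pi i\varphi}$. Since $\varphi m_n-m_{n+1}\to0$, we have $\lambda^{m_n}\to1$. Then (P1) would give $\lambda^s=1$ for some $s\ge1$, which is impossible because $\varphi$ is irrational.

**Example 4.4 (choosing exponents).** Given $\{\theta_n\}$ and $\{\alpha_n\}$, choose $k_n\ge1$ with $\sup_{j\ge k_n}\theta_j\le\min\{\alpha_{2n},\alpha_{2n+1}\}^2$. Put $a_n=0$, $b_1=1$, $b_{2n}=k_n$ and $b_{2n+1}=k_n+1$. Then $\{b_n\}$ is primitive and (C2) holds. Under the remaining admissibility conditions, $x_n\to x^*$ however slowly $\theta_n$ tends to zero. If $\theta_n$ decays geometrically and $\alpha_n=1/(n+1)$, one can take $k_n=O(\log n)$. Then $N$ iterations use $O(N\log N)$ evaluations of $T$, compared with order $N^2$ for (1.2).
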